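# A SHORT PROOF OF CONVERGENCE OF THE SINGLE-STEP BAYESIAN SEARCH METHOD FOR CONTINUOUS FUNCTIONS OF A SINGLE VARIABLE

Claude

*Autonomous unpublished manuscript*

The single-step Bayesian method (SSBM), now usually called the expected improvement algorithm, places each test where the mean improvement is greatest. Zhilinskas [1] proved that, with a Wiener model of any fixed parameter $\sigma>0$, it converges for every continuous function on $[0,1]$. His proof uses a unimodality theorem for the mean improvement and two lemmas on its maximum, one of them obtained by implicit differentiation. Locatelli [2] also proved density of the tests for this model. Vazquez and Bect [3] gave a compactness argument for a wide class of Gaussian models. It covers functions in the associated reproducing kernel Hilbert space and almost all realizations, and in the Wiener case it adapts to all continuous functions.

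In this note the convergence theorem of [1] is proved by comparing two points at a single step, the step at which the shortest interval between tests was created. No lemmas or subsequences are needed. The comparison also gives an explicit inequality for the longest interval. This inequality yields a bound of order $1/\ln n$ on that interval after $n$ tests, and the constant in the bound cannot be improved in the class of continuous functions.

## DESCRIPTION OF THE SEARCH METHOD

Let $f$ be a real function on $[0,1]$ with $f(0)=0$, and fix $\sigma>0$. The search begins with $x_0=0$ and $x_1=1$. For $k\geqslant1$ the points $x_0,\dots,x_k$ divide $[0,1]$ into $k$ intervals, and $\Delta_k$ denotes the greatest of their lengths. The current approximation $x_{0k}$ is one of these points at which $f$ is least.

On each interval $[a,b]$ of the division, the conditional mean and variance of the Wiener model are

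$$m_k(x)=\frac{(b-x)f(a)+(x-a)f(b)}{b-a},\qquad \sigma_k^2(x)=\sigma^2\,\frac{(x-a)(b-x)}{b-a}. \tag{1}$$

The mean improvement is zero at the points already tested. Elsewhere it is

$$\varphi_{k+1}(x)=\sigma_k(x)\,T\!\left(\frac{f(x_{0k})-m_k(x)}{\sigma_k(x)}\right),\qquad T(u)=\int_{-\infty}^{u}\Pi(z)\,dz, \tag{2}$$

where $\Pi$ is the standard normal distribution function. The next test $x_{k+1}$ is any maximum point of $\varphi_{k+1}$ on $[0,1]$. These formulas are the definition of the method in [1].

The function $T$ is positive and increasing, and the convergence proof uses nothing else about it. In particular, $\varphi_{k+1}>0$ at untested points, so no test is repeated.

## PROOF OF CONVERGENCE

**THEOREM.** For every continuous $f$ with $f(0)=0$, every $\sigma>0$, and every choice among the maximum points of (2),

$$\lim_{n\to\infty}\Delta_n=0,\qquad \lim_{n\to\infty}f(x_{0n})=\min_{0\leqslant x\leqslant1}f(x).$$

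(The condition $\sigma<0$ in the translation of [1] is a misprint.)

**Proof.** Put $R=\max f-\min f$ and $H(s)=s\,T(-R/s)$, a positive increasing function of $s>0$. Since $m_k(x)$ is a weighted mean of observed values, $0\leqslant m_k(x)-f(x_{0k})\leqslant R$. Hence, by (2), at every untested point

$$H(\sigma_k(x))\leqslant\varphi_{k+1}(x)\leqslant T(0)\,\sigma_k(x). \tag{3}$$

Fix $n\geqslant2$. The shortest of the $n$ intervals has length at most $1/n$. Let $x_{k+1}$, $1\leqslant k<n$, be the end of it that was tested later. Then $x_{k+1}$ lies within $1/n$ of an earlier point. Since $\sigma_k^2(x)\leqslant\sigma^2\min(x-a,\,b-x)$ in (1), we have $\sigma_k(x_{k+1})\leqslant\sigma/\sqrt n$.

At that step the method could have chosen the midpoint $c$ of the longest interval, where $\sigma_k(c)=\frac{\sigma}{2}\sqrt{\Delta_k}\geqslant\frac{\sigma}{2}\sqrt{\Delta_n}$. It chose $x_{k+1}$, so (3) gives

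$$H\!\left(\frac{\sigma}{2}\sqrt{\Delta_n}\right)\leqslant\varphi_{k+1}(c)\leqslant\varphi_{k+1}(x_{k+1})\leqslant\frac{\sigma\,T(0)}{\sqrt n}. \tag{4}$$

As $H$ is positive and increasing, $\Delta_n\to0$. A minimum point of $f$ lies within $\Delta_n$ of one of $x_0,\dots,x_n$, so $f(x_{0n})\to\min f$ by continuity. ∎

**Remark 1.** The comparison of a long interval with a short one, and bounds of the form (3), come from [1]. There the aim is to show that, while a long interval survives, very short intervals never appear. For this one must know that the maximum point stays away from the ends of its interval, which is the purpose of the differential analysis in [1]. The proof above allows short intervals to appear and uses the step at which one does, so the position of the maximum point is never needed.

The simplest earlier argument known to the author is that of [3, Lemma 9 and Theorem 5], with its Hilbert space estimates replaced by (1). It selects a convergent subsequence of tests and determines the limits of the conditional mean and variance along it. It then passes to the limit by continuity of the criterion at zero variance. A second compactness argument bounds the criterion from below at a point that the tests do not approach, giving a contradiction. The single line (4) replaces these steps, and the only compactness left in the argument for $\Delta_n\to0$ is the finiteness of $R$. The full text of [2] was not available to the author for comparison.

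**Remark 2.** Looking back to the step at which the closest pair of points arose is the classical device for the farthest-point algorithm [4, 5]. Bull [6] used a packing argument to find steps with small conditional variance in the expected improvement algorithm, for functions in the Hilbert space of the model. Vazquez and Petit have refined such estimates (see the account in [7]). What is offered here is the use of this device to reduce the theorem of [1] to (4).

## RATE OF CONVERGENCE

This section is not needed for the theorem. It shows that the short argument loses nothing in the worst-case asymptotics of $\Delta_n$.

**COROLLARY.** Under the assumptions of the theorem,

$$\limsup_{n\to\infty}\Delta_n\ln n\leqslant\frac{4R^2}{\sigma^2}. \tag{5}$$

Equality holds if $f$ equals its minimum throughout one interval of positive length and its maximum throughout another.

**Proof.** If $R=0$, then (4) gives $\Delta_n\leqslant4/n$, and both sides of (5) vanish. Let $R>0$. By l'Hôpital's rule, $T(-u)\sim e^{-u^2/2}/(\sqrt{2\pi}\,u^2)$ as $u\to\infty$. Since $\Delta_n\to0$, it follows that

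$$-\ln H\!\left(\frac{\sigma}{2}\sqrt{\Delta_n}\right)\sim\frac{2R^2}{\sigma^2\Delta_n}. \tag{6}$$

By (4), the left side is at least $\frac12\ln n-O(1)$, which proves (5).

Now suppose that $f$ has the two intervals of constancy. Since $\Delta_n\to0$, there are test points $p<q$ and $p'<q'$ such that $f=\min f$ on $[p,q]$ and $f=\max f$ on $[p',q']$. Let $n$ be so large that all four have been tested. Then $f(x_{0n})=\min f$, and $[p,q]$ contains an interval of the division of length at least $(q-p)/n$. Evaluating (2) at its midpoint gives

$$\varphi_{n+1}(x_{n+1})\geqslant\frac{\sigma\,T(0)}{2}\sqrt{\frac{q-p}{n}}.$$

For infinitely many $n$ the point $x_{n+1}$ falls in $(p',q')$, again because $\Delta_n\to0$. For these $n$ we have $m_n(x_{n+1})-f(x_{0n})=R$ and $\sigma_n(x_{n+1})\leqslant\frac{\sigma}{2}\sqrt{\Delta_n}$, so

$$\varphi_{n+1}(x_{n+1})=H(\sigma_n(x_{n+1}))\leqslant H\!\left(\frac{\sigma}{2}\sqrt{\Delta_n}\right).$$

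Thus the left side of (6) is at most $\frac12\ln n+O(1)$ for infinitely many $n$, and equality holds in (5). ∎

## LITERATURE CITED

1. A. G. Zhilinskas, "Single-step Bayesian search method for an extremum of functions of a single variable," Kibernetika, No. 1, 139–144 (1975).
2. M. Locatelli, "Bayesian algorithms for one-dimensional global optimization," J. Global Optim., 10, 57–76 (1997).
3. E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm with fixed mean and covariance functions," J. Statist. Plann. Inference, 140, 3088–3095 (2010). Statements are numbered as in arXiv:0712.3744.
4. T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," Theoret. Comput. Sci., 38, 293–306 (1985).
5. L. Pronzato and A. Zhigljavsky, "Quasi-uniform designs with optimal and near-optimal uniformity constant," arXiv:2112.10401.
6. A. D. Bull, "Convergence rates of efficient global optimization algorithms," J. Mach. Learn. Res., 12, 2879–2904 (2011).
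7. Y. Liu, "Bounded cumulative regret of GP-UCB at critical Matérn smoothness," arXiv:2612.50813.
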